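\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,bm,mathrsfs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{Tensor Restricted Isometry via Sparse Subgaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how sparse a measurement map can be if it is to satisfy the tensor restricted isometry property (TRIP) for tubal rank $r$. For tensors with $N=n_1n_2n_3$ entries, a subgaussian map is known to reach the TRIP constant $\delta$ with $m=O(\delta^{-2}r(n_1+n_2)n_3)$ measurements, each of which reads the whole tensor. We prove that the same number of measurements suffices, with no logarithmic loss, when every entry of the tensor is read by only $s=O(r/\delta+\delta^{-2}\log^4N)$ of them. This holds for bounded random coefficients placed on a suitable mask. For general subgaussian coefficients the first term of $s$ acquires a factor $\log^2N$, and the choice $s=m$ returns the known theorem. We also prove that, for $r\ge2$, every linear map with $m\le N/18$ and TRIP constant $\delta\le1/2$ needs $m=\Omega(\delta^{-2}r(n_1+n_2)n_3)$ and average column sparsity $\Omega(r/\delta)$. Thus for $r\ge\delta^{-1}\log^4N$ the number of measurements and the number of nonzero coefficients are both optimal up to absolute constants.
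\end{abstract}

\section{Introduction}

In tensor sensing one recovers a tensor $\ten{Y}\in\R^{n_1\times n_2\times n_3}$ of low tubal rank \cite{KM2011} from $m$ linear measurements $\Phi(\ten{Y})$. Many recovery guarantees assume that $\Phi$ has the tensor restricted isometry property (TRIP), which says that $\Phi$ nearly preserves the norm of every tensor of low tubal rank. Examples are the guarantees for nuclear norm minimization \cite{ZWHWW2019}, for low-rank approximation pursuit \cite{Xu2020} and for factorized methods \cite{AHLL2026}.

Assume $n_1\le n_2$, and write $N=n_1n_2n_3$ and $D=rn_2n_3$. Xu \cite[Theorem 2]{Xu2020} and Zhang et al.\ \cite{ZWHWH2019} proved that a subgaussian map has TRIP constant $\delta_r\le\delta$ with probability $1-\eta$ as soon as
\begin{equation}\label{dense}
m\ge C\delta^{-2}\max\{D,\log(1/\eta)\}.
\end{equation}
Their theorems follow those for matrices \cite{RFP2010,CP2011} and for other tensor formats \cite{RSS2017}. Such a map has $mN$ random coefficients. Applying it costs $mN$ operations, and a change in one entry of the tensor changes all $m$ measurements. Fourier-type maps \cite{RSS2017}, modewise maps \cite{INPR2021} and fast Johnson--Lindenstrauss transforms \cite{JPSSS2020} lower the cost of storing or applying a map, but their matrices remain dense.

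We ask for the smallest number $s$ of nonzero coefficients per column that is compatible with \eqref{dense}. The best earlier bound that we know comes from the sparse Johnson--Lindenstrauss transform of Kane and Nelson \cite{KN2014} and a union bound over a net. It is $s=O(D/\delta)$, which is a constant fraction of $m$ when $\delta$ is fixed. The theory of Bourgain, Dirksen and Nelson \cite{BDN2015} allows much sparser maps on structured sets. However, their general theorem multiplies $m$ by powers of $\log N$, and its conditions on $s$ scale as $\delta^{-2}$. Very sparse maps with an optimal number of rows are known for one fixed subspace \cite{CDDR2024}. Recent estimates for injective norms of sparse random tensors \cite{B2024,LP2026,ZZ2026} concern rank-one test tensors and are accurate up to constant factors, whereas the TRIP is a two-sided estimate of accuracy $1\pm\delta$ at rank $r$.

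The contributions of this paper are as follows.
\begin{itemize}
\item We prove the TRIP with $m=O(\delta^{-2}D)$ and $s=O(r/\delta+\delta^{-2}\log^4N)$ for bounded coefficients (Theorem \ref{main}). The leading term is smaller than $D/\delta$ by the factor $n_2n_3$. The theorem covers all subgaussian coefficients and all larger values of $s$, and \eqref{dense} is its special case $s=m$.
\item We prove that $m=\Omega(\delta^{-2}D)$ and $s=\Omega(r/\delta)$ are necessary for every compressive linear map when $r\ge2$ (Theorem \ref{lower}). The upper and lower bounds agree up to constants when $r\ge\delta^{-1}\log^4N$. For smaller $r$ a gap in $s$ remains.
\item We deduce linearly convergent recovery from $O(D)$ measurements with $O(r+\log^4N)$ nonzero coefficients per column (Corollary \ref{rec}).
\end{itemize}

The proof separates, for each test tensor, the few measurements that read an unusually large part of it. A chaos inequality \cite{KMR2014} handles the rest. The main step is to bound the exceptional measurements at all scales together without losing a logarithm (Lemma \ref{clipped}). Several ingredients are borrowed. Sorting coordinates by size goes back to \cite{FKS1989,L2005}; see \cite{SS2024} for tensors. Deleting vertices of large degree is the regularization of Feige and Ofek \cite{FO2005}. Lemma \ref{few} adapts the nonbacktracking method of Benaych-Georges, Bordenave and Knowles \cite{BBK2020}.

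Section II fixes notation and lists the tools that we quote. Section III constructs the ensemble and Section IV proves the TRIP for it. Section V contains the lower bounds and Section VI the application to recovery.

\section{Notations and Preliminaries}

\subsection{Notations}

Throughout, $1\le r\le n_1\le n_2$ and
$$N=n_1n_2n_3,\qquad D=rn_2n_3,\qquad \Lambda=\log(eN).$$
Logarithms are natural. We identify a tensor $\ten{X}$ with the vector $\bx\in\R^N$ of its entries, so that $\|\ten{X}\|_F=\|\bx\|_2$. The letter $\nu=(i,j,k)$ denotes a position in the tensor, and $a\in[m]=\{1,\dots,m\}$ denotes a measurement, also called a row. Fixing $i$, $j$ or $(i,j)$ gives a horizontal slice, a lateral slice or a tube. The restriction of a vector $\bz$ to a set $I$ is $\bz_I$. For a matrix, $\|\cdot\|$ is the spectral norm. The letter $C$ denotes constants that may change from line to line and depend at most on the subgaussian parameter $L$.

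\subsection{T-SVD and Tubal Rank}

Let $\hat{\mathbf X}^{(1)},\dots,\hat{\mathbf X}^{(n_3)}$ be the frontal slices of the discrete Fourier transform of $\ten{X}$ along its tubes. Then $\langle\ten{M},\ten{X}\rangle=n_3^{-1}\sum_k\langle\hat{\mathbf M}^{(k)},\hat{\mathbf X}^{(k)}\rangle$.

\begin{dfn}\cite{KM2011} \textbf{(Tubal rank)}
The tubal rank is ${\rm rank_t}(\ten{X})=\max_k{\rm rank}\,\hat{\mathbf X}^{(k)}$. We write $\mathscr S_r$ for the set of real tensors of tubal rank at most $r$ and Frobenius norm one.
\end{dfn}

The t-SVD consists of the SVDs of the matrices $\hat{\mathbf X}^{(k)}$, and truncating it gives a best approximation of prescribed tubal rank. It also splits a tensor of tubal rank at most $2r$ into two orthogonal summands of tubal rank at most $r$. Put
$$\|\ten{M}\|_{\mathscr S}=\sup_{\ten{X}\in\mathscr S_{2r}}\langle\ten{M},\ten{X}\rangle .$$
The Cauchy--Schwarz inequality gives
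\begin{equation}\label{dual}
\|\ten{M}\|_{\mathscr S}^2\le\frac{2r}{n_3}\sum_{k=1}^{n_3}\|\hat{\mathbf M}^{(k)}\|^2 .
\end{equation}

\subsection{Probabilistic Tools}

We call a random vector $\bm\xi$ $L$-subgaussian if its coordinates are independent, have mean zero and variance one, and satisfy $\E\exp(\xi_i^2/L^2)\le2$. In the next two facts $\bm\xi$ is such a vector, $\mathbf g$ is standard Gaussian and $\beta\ge1$.

\begin{fact}\label{comp}\cite[Sections 8.5--8.6]{V2018} \textbf{(Talagrand's comparison)}
If $\mathscr W$ is a symmetric subset of the Euclidean unit ball, then with probability at least $1-2e^{-\beta}$,
$$\sup_{\bw\in\mathscr W}\langle\bm\xi,\bw\rangle\le C\Big(\E\sup_{\bw\in\mathscr W}\langle\mathbf g,\bw\rangle+\sqrt\beta\Big).$$
\end{fact}

\begin{fact}\label{chaos}\cite[Theorem 3.1]{KMR2014} \textbf{(Chaos processes)}
Let $\mathscr V$ be a set of matrices with $\|\mathbf V\|\le1$ and $\|\mathbf V\|_F\le d$. Let $\gamma=\int_0^\infty\sqrt{\log\mathscr N(\mathscr V,\|\cdot\|,\epsilon)}\,d\epsilon$, where $\mathscr N$ is the covering number. With probability at least $1-2e^{-\beta}$,
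$$\sup_{\mathbf V\in\mathscr V}\big|\|\mathbf V\bm\xi\|_2^2-\|\mathbf V\|_F^2\big|\le C(\gamma+\sqrt\beta)(\gamma+\sqrt\beta+d).$$
\end{fact}

\begin{fact}\label{cdist}\cite{T1995} \textbf{(Convex distance inequality)}
Let $f\ge0$ be a function of independent variables. Suppose that for every $\bz$ there is $\bm\alpha\ge0$ with $\|\bm\alpha\|_2\le1$ such that $f(\bz)\le f(\bz')+\sum_{i:z_i\ne z_i'}\alpha_i$ for all $\bz'$. Then $\PP(f>2\E f+\lambda)\le2e^{-\lambda^2/4}$ for $\lambda>0$.
\end{fact}

Here we have bounded the median by $2\E f$. If $f$ is a convex $1$-Lipschitz function of variables in $[-L,L]$, then $f/(2L)$ satisfies the hypothesis.

\begin{fact}\label{mom}\cite[Theorem 2]{BBLM2005} \textbf{(Moment inequality)}
Let $F$ be a convex Lipschitz function of independent centered variables $Z_i$ of variance $p$, and let $\bw$ be a subgradient of $F$ at $(Z_i)$. For $q\ge2$,
$$\|(F-\E F)_+\|_{L_q}\le2\sqrt q\,\Big\|\Big(\sum\nolimits_iw_i^2(Z_i^2+p)\Big)^{1/2}\Big\|_{L_q}.$$
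\end{fact}

The cited theorem has $\sum_i\E'(F-F_i')_+^2$ inside the square root, where $F_i'$ is $F$ with $Z_i$ resampled. The form above follows because $F-F_i'\le w_i(Z_i-Z_i')$.

\begin{fact}\label{sf}\cite{Vi2000} \textbf{(Sudakov--Fernique inequality with a drift)}
If centered Gaussian processes satisfy $\E(X_x-X_{x'})^2\le\E(Y_x-Y_{x'})^2$ for all $x,x'$, then $\E\sup_x(\phi(x)+X_x)\le\E\sup_x(\phi(x)+Y_x)$ for every bounded function $\phi$.
\end{fact}

\begin{fact}\label{bvh}\cite{BvH2016} \textbf{(Gaussian matrices)}
Let $\mathbf M\in\R^{n_1\times n_2}$ have independent centered Gaussian entries. Suppose that each variance is at most $\sigma_*^2$, and that the variances in any row or column sum to at most $\sigma^2$. Then $\E\|\mathbf M\|^2\le C(\sigma^2+\sigma_*^2\log(2n_2))$.
\end{fact}

\section{Sparse Subgaussian Ensembles for Tensor Sensing}

A mask is a set $\Omega\subset[m]\times[N]$. Measurement $a$ reads the positions in $\Omega_a=\{\nu:(a,\nu)\in\Omega\}$. For an integer $s\le m$ put
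$$p=\min\{1,4s/m\},\qquad \Delta=pn_2n_3,\qquad \Delta_*=1+8\Delta .$$
We call a mask \emph{balanced} if every $\Omega_a$ has at most $\Delta_*$ positions in each horizontal slice and in each lateral slice. Subsets of balanced masks are balanced. Algorithm \ref{alg} draws a balanced mask in which every position is read exactly $s$ times.

\begin{algorithm}[htb]
\caption{Balanced Mask}\label{alg}
\begin{algorithmic}
\REQUIRE The sizes $n_1,n_2,n_3$, the number $m$ of measurements and the column sparsity $s$.
\STATE \textbf{Step 1:} Put each pair $(a,\nu)$ into $\Omega^0$ independently with probability $p$.
\STATE \textbf{Step 2:} For each $a$, delete the positions of $\Omega^0_a$ that lie in a horizontal or lateral slice containing more than $\Delta_*$ positions of $\Omega^0_a$.
\STATE \textbf{Step 3:} For each $\nu$, keep any $s$ of the remaining pairs $(a,\nu)$. Report failure if there are fewer than $s$.
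\ENSURE The set $\Omega$ of pairs kept.
\end{algorithmic}
\end{algorithm}

\begin{dfn}\textbf{(Ensemble on a mask)}
Let $\bm\xi=(\xi_{a\nu})_{(a,\nu)\in\Omega}$ be $L$-subgaussian. Let $\mathbf A\in\R^{m\times N}$ have the entries $\xi_{a\nu}$ on $\Omega$ and zeros elsewhere. The map $\Phi(\ten{X})=s^{-1/2}\mathbf A\bx$ is an $L$-subgaussian ensemble on $\Omega$. It is called \emph{bounded} if also $|\xi_{a\nu}|\le L$ for all $(a,\nu)$.
\end{dfn}

Random signs give a bounded ensemble. Applying $\Phi$ or its adjoint $\Phi^*$ takes $O(sN)$ operations, and a change in one entry of the tensor affects $s$ measurements. If $s=m$, the algorithm always returns the full mask and $\Phi$ is the usual dense ensemble.

\section{TRIP}

\begin{dfn}\cite{ZWHWW2019} \textbf{(TRIP)}
The TRIP constant of a linear map $\Phi:\R^{n_1\times n_2\times n_3}\to\R^m$ is
$$\delta_r=\sup_{\ten{X}\in\mathscr S_r}\big|\|\Phi(\ten{X})\|_2^2-1\big| .$$
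\end{dfn}

\begin{theorem}\label{main}
Let $D\le m\le N$ and $3\Lambda\le s\le m$. With probability at least $1-1/N$, Algorithm \ref{alg} returns a mask $\Omega$ with the following property. For all $\delta,\eta\in(0,1)$, every $L$-subgaussian ensemble on $\Omega$ satisfies $\delta_r\le\delta$ with probability at least $1-\eta$, provided that
\begin{equation}\label{cond}
m\ge C\,\frac{rn_2n_3}{\delta^2}
\qquad\text{and}\qquad
s\ge C\Big(\frac{\kappa r}{\delta}+\frac{\Lambda^4+\log(1/\eta)}{\delta^2}\Big).
\end{equation}
Here $\kappa=1$ for a bounded ensemble, $\kappa=\Lambda^2$ in general, and $C$ depends only on $L$.
\end{theorem}

Since $N\le(n_2n_3)^2$, we have $\Lambda^4\le Cn_2n_3$. Hence for $s=m$ condition \eqref{cond} reduces to \eqref{dense}. The assumption $m\le N$ only excludes maps with more measurements than the identity. A term of order $\delta^{-2}$ in $s$ cannot be avoided at this level of generality. Indeed, for a fixed law with $\xi^2$ not constant, the squared norm of one column of $\Phi$ fluctuates on the scale $s^{-1/2}$.

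The proof takes five lemmas. For the rest of this section put
\begin{equation}\label{par}
\Gamma=\sqrt{pD}+\Lambda^2,\qquad t=\lceil r\Lambda^2/\Gamma^2\rceil .
\end{equation}
Then
\begin{equation}\label{tprop}
1\le t\le r\le m,\qquad \Lambda\sqrt{r/t}\le\Gamma,\qquad t\Lambda\le\Gamma^2+r .
\end{equation}
Let $K$ be the largest integer with $4^K\le\max\{1,D/\Lambda\}$. For $0\le l\le K$, let $c_l$ clip a real number to the interval $[-2^{-l},2^{-l}]$, and set $c_{K+1}=0$. These functions act on vectors coordinatewise.

Let $\mathbf G\in\R^{m\times N}$ have independent standard Gaussian entries on $\Omega^0$ and zeros elsewhere. Its entries are independent and identically distributed, with variance $p$. We denote its rows by $\mathbf G_a$.

\begin{lemma}\label{net}\textbf{(A finite test set)}
There is a set $\mathscr X\subset\mathscr S_{2r}$ with $\log|\mathscr X|\le CD$ such that every linear map $\Phi$ satisfies $\delta_r\le4\max_{\bx\in\mathscr X}|\|\Phi\bx\|_2^2-1|$.
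\end{lemma}

\begin{proof}
By \cite[Lemma 3]{ZWHWH2019}, $\mathscr S_r$ has an $\epsilon$-net of size at most $(9/\epsilon)^{r(n_1+n_2+1)n_3}$. Let $\mathscr X_0$ be such a net for $\epsilon=1/3$. The difference between a point of $\mathscr S_r$ and a nearest net point splits into two tensors of tubal rank at most $r$, whose norms add up to at most $\sqrt2/3<1/2$. Therefore $\sup_{\mathscr S_r}|\psi|\le2\max_{\mathscr X_0}|\psi|$ for every linear functional $\psi$.

Apply this in both arguments of $B(\bx,\bx')=\langle\Phi\bx,\Phi\bx'\rangle-\langle\bx,\bx'\rangle$. We get $\delta_r\le4\max_{\mathscr X_0\times\mathscr X_0}|B|$. Let $\mathscr X$ consist of the nonzero vectors $\bx\pm\bx'$ with $\bx,\bx'\in\mathscr X_0$, normalized. Polarization and the parallelogram law give $\max_{\mathscr X_0\times\mathscr X_0}|B|\le\max_{\bx\in\mathscr X}|B(\bx,\bx)|$.
\end{proof}

\begin{lemma}\label{one}\textbf{(One combination of rows)}
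For every fixed $\by\in\R^m$,
$$\E\|\mathbf G^T\by\|_{\mathscr S}\le C\big(\sqrt{pD}\,\|\by\|_2+\Lambda\sqrt r\,\|\by\|_\infty\big).$$
\end{lemma}

\begin{proof}
Assume $\by\ne0$. Given $\Omega^0$, the tensor $\mathbf G^T\by$ has independent Gaussian entries with variances $v_\nu=\sum_{a:(a,\nu)\in\Omega^0}y_a^2$. For a set $S$ of positions write $v(S)=\sum_{\nu\in S}v_\nu$. Since $e^z\le1+2z$ on $[0,1]$,
$$\E\exp\big(v(S)/\|\by\|_\infty^2\big)\le\exp\big(2p|S|\,\|\by\|_2^2/\|\by\|_\infty^2\big).$$
So for any family of at most $2N$ sets of size at most $b$, Jensen's inequality gives
$$\E\max_Sv(S)\le2pb\|\by\|_2^2+\Lambda\|\by\|_\infty^2 .$$

The real and the imaginary part of each Fourier slice of $\mathbf G^T\by$ satisfy the hypothesis of Fact \ref{bvh}. We may take for $\sigma^2$ the largest $v(S)$ over horizontal and lateral slices, where $b=n_2n_3$. We may take for $\sigma_*^2$ the largest $v(S)$ over tubes, where $b=n_3$. As $\log(2n_2)\le\min\{n_2,\Lambda\}$, each Fourier slice has expected squared norm at most $C(pn_2n_3\|\by\|_2^2+\Lambda^2\|\by\|_\infty^2)$. Now use \eqref{dual}.
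\end{proof}

A \emph{level map} is a map $\tau:[m]\to\{0,\dots,K+1\}$ that takes each value $l\le K$ at most $4^l$ times. Let $\mathscr W$ be the set of all arrays
$$w_{a\nu}=y_a\,c_{\tau(a)}(x_\nu),$$
where $\tau$ is a level map, $\bx\in\mathscr S_{2r}$, $\|\by\|_2\le1$ and $\|\by\|_\infty\le t^{-1/2}$. The next lemma shows that the supremum over all these choices obeys the bound that Lemma \ref{one} gives for a single $\by$. A separate estimate for each level would incur the term $\sqrt{pD}$ repeatedly. We avoid this by replacing the rows with fresh ones, one level at a time, inside the supremum.

\begin{lemma}\label{clipped}\textbf{(Clipped rows)}
$\E\sup_{\bw\in\mathscr W}\langle\mathbf G,\bw\rangle\le C\Gamma$.
\end{lemma}

\begin{proof}
\emph{Discretization.} Call a row active if $\tau(a)\le K$. The other rows contribute nothing, so we set $y_a=0$ for them. Let $J$ be the least integer with $4^J\ge N$. For an active row, round $|y_a|$ up to the nearest number $2^{-j(a)}$ with $0\le j(a)\le J$, and give $y_a$ the sign of $\langle\mathbf G_a,c_{\tau(a)}(\bx)\rangle$. This does not decrease $\langle\mathbf G,\bw\rangle$. It therefore suffices to take the maximum over the finitely many pairs $d=(\by,\tau)$ with such dyadic values and with
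$$\|\by\|_2^2\le5,\qquad\|\by\|_\infty\le2t^{-1/2}.$$
For $0\le l\le K$, let $I_l$ be the set of active rows with $\min\{j(a),\tau(a)\}=l$. Define $I_{\le l}$ and $I_{>l}$ as the corresponding unions. Then $|I_{\le l}|\le5\cdot4^l+2\cdot4^l=7\cdot4^l$. For $a\in I_l$ we have $|y_a|\le2^{-l}$ and $|c_{\tau(a)}|\le|c_l|$.

\emph{Replacement.} Let $\mathbf G'$ be an independent copy of $\mathbf G$, mask included, and let $\E'$ denote expectation over $\mathbf G'$. For $-1\le l\le K$ define
$$F_l(d)=\E'\sup_{\bx\in\mathscr S_{2r}}\Big[\sum_{a\in I_{\le l}}y_a\langle\mathbf G_a,c_{\tau(a)}(\bx)\rangle+\sum_{a\in I_{>l}}y_a\langle\mathbf G'_a,\bx\rangle\Big].$$
We must bound $\E\max_dF_K(d)$. By Lemma \ref{one} and \eqref{tprop}, $F_{-1}(d)\le C\Gamma$ for every $d$.

Let $\E_l$ denote expectation over the rows $\mathbf G_a$ with $a\in I_l$. Condition on the masks of these rows, on the other rows and on $\mathbf G'$. Clipping is $1$-Lipschitz, so Fact \ref{sf} lets us replace $c_{\tau(a)}(\bx)$ by $\bx$ for $a\in I_l$. This gives $\E_lF_l(d)\le F_{l-1}(d)$. Hence
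\begin{equation}\label{tele}
\max_dF_K(d)\le C\Gamma+\sum_{l=0}^K\max_d\big(F_l(d)-\E_lF_l(d)\big)_+ .
\end{equation}

\emph{Counting.} The rows of $\mathbf G'$ are independent, identically distributed and symmetric. So the random variable $F_l(d)-\E_lF_l(d)$ is determined by two pieces of data. The first is the set $I_{\le l}$ with the values of $\by$ and $\tau$ on it, which has at most $e^{C4^l\Lambda}$ possibilities. The second is, for each $j\le J$, the number of rows in $I_{>l}$ with $j(a)=j$. This has at most $(m+1)^{J+1}\le e^{C\Lambda^2}$ possibilities. Thus the $l$-th maximum in \eqref{tele} involves at most $e^{q_l}$ distinct random variables, where
$$q_l=C(4^l\Lambda+\Lambda^2).$$

\emph{Concentration.} Fix $d$ and the rows outside $I_l$. Then $F_l(d)$ is a convex function of the entries $G_{a\nu}$ with $a\in I_l$. It has the subgradient $w_{a\nu}=y_a\E'c_{\tau(a)}(x^*_\nu)$, where $\bx^*$ attains the supremum. Put $\mu_\nu=\E'c_l(x^*_\nu)^2$. Then $w_{a\nu}^2\le4^{-l}\mu_\nu$, $0\le\mu_\nu\le4^{-l}$ and $\sum_\nu\mu_\nu\le1$. Consequently
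$$\sum_{a\in I_l}\sum_\nu w_{a\nu}^2(G_{a\nu}^2+p)\le16^{-l}Y+7p,
\qquad Y=\max_{|S|=4^l}\sum_{a\in I_l}\sum_{\nu\in S}G_{a\nu}^2 .$$
From $\E\exp(G_{a\nu}^2/4)=1+(\sqrt2-1)p\le e^p$ we get $\E e^{Y/4}\le\exp(4^l\Lambda+7p\,16^l)$. Hence $\|Y\|_{L_{q_l}}\le C(p\,16^l+q_l)$, and Fact \ref{mom} yields
$$\big\|(F_l(d)-\E_lF_l(d))_+\big\|_{L_{q_l}}\le C\big(\sqrt{pq_l}+4^{-l}q_l\big).$$
The expected maximum of $e^{q}$ random variables is at most $e$ times their largest $L_q$ norm. Finally, $K\le\Lambda$ and $4^K\Lambda\le\max\{\Lambda,D\}$ imply
$$\sum_{l=0}^K\big(\sqrt{pq_l}+4^{-l}q_l\big)\le C\big(\sqrt{p\,4^K\Lambda}+\Lambda^2\big)\le C\Gamma .$$
Taking expectations in \eqref{tele} proves the lemma.
\end{proof}

For a fixed mask $\Omega'$ and a set $\mathscr U$ of arrays, define
$$\omega_g(\Omega',\mathscr U)=\E\sup_{\bw\in\mathscr U}\sum_{(a,\nu)\in\Omega'}g_{a\nu}w_{a\nu}$$
with independent standard Gaussian $g_{a\nu}$. Define $\omega_\sigma$ in the same way with independent random signs $\sigma_{a\nu}$. For a unit vector $\by$ put $\mathscr W_{\by}=\{\by\bx^T:\bx\in\mathscr S_{2r}\}$. The next lemma removes the factor $\Lambda$ of Lemma \ref{one} for random signs on balanced masks. It is the reason for Step 2 of the algorithm.

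\begin{lemma}\label{few}\textbf{(A few rows of a balanced mask)}
Suppose that $\Delta\le r$, and let $\by$ be a unit vector with at most $r$ nonzero coordinates. Then
$$\E\max\{\omega_\sigma(\Omega',\mathscr W_{\by}):\Omega'\subset\Omega^0\text{ balanced}\}\le C\sqrt{r\Delta_*}.$$
\end{lemma}

\begin{proof}
Fix a balanced $\Omega'\subset\Omega^0$ and one Fourier slice of the tensor with entries $\sum_{a:(a,\nu)\in\Omega'}\sigma_{a\nu}y_a$. Let $\zeta$ be the root of unity of that slice. Form a bipartite multigraph on the $n=n_1+n_2$ row and column indices of the slice. Each $(a,\nu)\in\Omega'$ with $y_a\ne0$ and $\nu=(i,j,k)$ gives an edge between $i$ and $j$. Its orientation $f$ from $i$ to $j$ has weight $h_f=\sigma_{a\nu}y_a\zeta^{k-1}/\sqrt{\Delta_*}$, and the reverse orientation $\bar f$ has the conjugate weight. Write $f^-$ and $f^+$ for the tail and head of an oriented edge.

The Hermitian matrix $H_{vv'}=\sum_{f^-=v,\,f^+=v'}h_f$ has $\lambda_{\max}(\mathbf H)$ equal to the norm of the slice divided by $\sqrt{\Delta_*}$. Since $\Omega'$ is balanced, $\sum_{f^-=v}|h_f|^2\le1$ for every vertex $v$, and all degrees are at most $r\Delta_*\le9n^2$.

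\emph{Reduction to nonbacktracking walks.} Let $J_{ff'}=1$ if $f'$ starts at $f^+$ and $f'\ne\bar f$, and let $J_{ff'}=0$ otherwise. Let $\rho$ be the spectral radius of $\mathbf B=\mathbf J\,{\rm diag}(h_f)$. We claim that
\begin{equation}\label{ib}
\lambda_{\max}(\mathbf H)\le3+2\rho .
\end{equation}
For $\lambda\ge2$, define $\mathbf H(\lambda)$ like $\mathbf H$ but with the weights $\lambda h_f/(\lambda^2-|h_f|^2)$. Let $\mathbf D(\lambda)$ be diagonal with entries $\sum_{f^-=v}|h_f|^2/(\lambda^2-|h_f|^2)\le1/3$. Suppose that $(\mathbf I+\mathbf D(\lambda)-\mathbf H(\lambda))\bz=0$ with $\bz\ne0$, and put
$$\psi_f=\frac{\lambda z_{f^+}-h_{\bar f}z_{f^-}}{\lambda^2-|h_f|^2}.$$
Then $\sum_{f^-=v}h_f\psi_f=z_v$, so $\bm\psi\ne0$ and $(\mathbf B\bm\psi)_f=z_{f^+}-h_{\bar f}\psi_{\bar f}=\lambda\psi_f$. Hence $\lambda\le\rho$.

It follows that the Hermitian matrix $\mathbf I+\mathbf D(\lambda)-\mathbf H(\lambda)$ is nonsingular for $\lambda>\max\{2,\rho\}$. It tends to $\mathbf I$ as $\lambda\to\infty$, so it is positive definite in this range. The absolute row sums of $\lambda\mathbf H(\lambda)-\mathbf H$ are at most $1/3$. Therefore $\lambda_{\max}(\mathbf H)\le4\lambda/3+1/3$, which proves \eqref{ib}.

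Let $\ell=\lceil\log n\rceil$ and $\mathbf P={\rm diag}(h_f)\mathbf B^{\ell-1}$. Then $\rho^\ell\le\|\mathbf J\mathbf P\|\le9n^2\|\mathbf P\|_F$. The entry $P_{ff'}$ is the sum of $h_{f_1}\cdots h_{f_\ell}$ over nonbacktracking walks with $f_1=f$ and $f_\ell=f'$. Call a pair of such walks \emph{even} if they have the same first and the same last oriented edge, and together use each edge an even number of times. Let $Q(\Omega')$ be the sum, over even pairs, of the product of $y_a^2/\Delta_*$ over the distinct edges used. Since $|h_f|\le1$,
$$\E_\sigma\|\mathbf P\|_F^2\le Q(\Omega')\le Q(\Omega^0).$$
The last quantity does not depend on $\Omega'$ or on the Fourier slice. By \eqref{dual}, \eqref{ib} and Jensen's inequality,
\begin{equation}\label{Q}
\omega_\sigma(\Omega',\mathscr W_{\by})^2\le Cr\Delta_*\big(1+Q(\Omega^0)^{1/\ell}\big).
\end{equation}

\emph{Counting even pairs.} The shape of an even pair is obtained by numbering its vertices and edges in order of first appearance. It is a connected multigraph with $b\le\ell+1$ vertices and $b-1+g\le\ell$ edges, for some $g\ge0$. Only the common starting point and the common endpoint can have degree one. The numbers $\deg(v)-2$ add up to $2g-2$, so every degree is at most $2g+2$.

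Each of the $2\ell$ steps takes a new edge to a new vertex, or a new edge to an old vertex, or one of at most $2g+2$ old edges. Exactly $g$ steps are of the second kind. So at most $(2g+4)^{2\ell}(\ell+1)^g$ shapes have a given $g$.

For a fixed shape, choose the vertices and then the pair $(a,k)$ of each edge. Its contribution to $\E Q(\Omega^0)$ is at most $n^b(pn_3/\Delta_*)^{b-1+g}\le n^{1-g}$. Thus
$$\E Q(\Omega^0)\le n\sum_{g=0}^{\ell}(2g+4)^{2\ell}\Big(\frac{\ell+1}{n}\Big)^g\le C^\ell .$$
For large $n$ the last step uses $(\ell+1)/n\le e^{-\ell/2}$ and $(2g+4)^2\le Ce^{g/4}$. For bounded $n$ it is immediate. Take the maximum over $\Omega'$ in \eqref{Q} and apply Jensen's inequality once more.
\end{proof}

Let $\mathscr Y$ be a union of $1/2$-nets of the unit spheres of all $t$-dimensional coordinate subspaces of $\R^m$. We may assume $|\mathscr Y|\le(5m)^t\le e^{2t\Lambda}$. For all $\bz\in\R^m$ and $|I|=t$,
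\begin{equation}\label{top}
\|\bz_I\|_2\le2\max_{\by\in\mathscr Y}\langle\by,\bz\rangle .
\end{equation}

\begin{lemma}\label{good}\textbf{(Good masks)}
With probability at least $1-1/N$, Algorithm \ref{alg} does not fail and its output $\Omega$ has the following properties.
\begin{itemize}
\item[(a)] For all $I\subset[m]$ and $\|\bx\|_2\le1$, $\ \sum_{a\in I}\|\bx_{\Omega_a}\|_2^2\le|I|\big(2p+5\Lambda\|\bx\|_\infty^2\big)+5\Lambda$.
\item[(b)] $\omega_g(\Omega,\mathscr W)\le C\Gamma$.
\item[(c)] $\omega_g(\Omega,\mathscr W_{\by})\le C(\Gamma+\Lambda\sqrt r)$ for all $\by\in\mathscr Y$.
\item[(d)] If $\Delta\le r$, then $\omega_\sigma(\Omega,\mathscr W_{\by})\le C(\Gamma+\sqrt r)$ for all $\by\in\mathscr Y$.
\end{itemize}
\end{lemma}

\begin{proof}
If $p=1$, Step 2 deletes nothing and the algorithm cannot fail. Let $p<1$. A pair of $\Omega^0$ is deleted only if one of its two slices contains more than $8\Delta$ other positions of the same row. By Markov's inequality this has probability at most $1/4$. Rows are independent, so the number of pairs remaining at a given position is binomial with mean at least $3s$. By Chernoff's bound the algorithm fails with probability at most $Ne^{-2s/3}\le1/(4N)$.

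For $I\subset[m]$ and $S\subset[N]$, the count $Z=|\Omega^0\cap(I\times S)|$ satisfies $\E e^Z\le e^{2p|I||S|}$. So the inequality
$$Z\le2p|I||S|+5\Lambda(|I|+|S|)$$
fails with probability at most $e^{-5\Lambda(|I|+|S|)}$. There are at most $N^{|I|+|S|}$ pairs of sets of given sizes. Hence the inequality holds for all $I$ and $S$, except with probability at most $1/(4N)$. Apply it to $S=\{\nu:x_\nu^2>\theta\}$ and integrate over $0\le\theta\le\|\bx\|_\infty^2$. This gives (a).

Now let $\mathscr U$ be $\mathscr W$ or some $\mathscr W_{\by}$, and let $\omega$ be $\omega_g$ o $\omega_\sigma$. Write $\chi_{a\nu}$ for the corresponding Gaussian variables or signs. Put
$$f(\Omega^0)=\max\{\omega(\Omega',\mathscr U):\Omega'\subset\Omega^0\text{ balanced}\}.$$
We check the hypothesis of Fact \ref{cdist}. Let $\Omega'$ attain this maximum, let $\bw(\chi)\in\mathscr U$ attain the supremum in $\omega(\Omega',\mathscr U)$, and set $\alpha_{a\nu}=|\E\chi_{a\nu}w_{a\nu}(\chi)|$. Since $\mathscr U$ lies in the unit ball, $\|\bm\alpha\|_2\le1$. For any other mask $\Omega''$, the set $\Omega'\cap\Omega''$ is balanced. Testing with the same $\bw(\chi)$ gives
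$$f(\Omega'')\ge f(\Omega^0)-\sum_{(a,\nu)\in\Omega'\setminus\Omega''}\alpha_{a\nu}.$$
Therefore $\omega(\Omega,\mathscr U)\le f(\Omega^0)\le2\E f+\sqrt{24t\Lambda}$, except with probability at most $2e^{-6t\Lambda}$. In the case $\mathscr U=\mathscr W$ we use this bound with $1$ in place of $t$.

By Jensen's inequality $\omega_g$ is monotone in the mask. So Lemmas \ref{clipped} and \ref{one} bound $\E f$ in cases (b) and (c). Lemma \ref{few} does so in case (d), since $r\Delta_*=r+8pD$. With \eqref{tprop} this proves (b)--(d). Their total failure probability is at most $6e^{-4\Lambda}\le1/(4N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a mask $\Omega$ with the properties of Lemma \ref{good}. Put $\beta=\log(8/\eta)$ and $\tilde\Gamma=\Gamma+\sqrt\beta$.

\emph{Step 1: the decomposition.} Let $\bx\in\mathscr X$ and $\theta_l=2p+10\Lambda4^{-l}$. Say that row $a$ is overloaded at level $l\le K$ if $\|c_l(\bx)_{\Omega_a}\|_2^2>\theta_l$. Property (a), applied to $c_l(\bx)$, shows that at most $4^l$ rows are overloaded at level $l$. Let $\tau(a)$ be the first level at which row $a$ is overloaded, and let $\tau(a)=K+1$ if there is none. Then $\tau$ is a level map, which depends on $\bx$ and $\Omega$ but not on $\bm\xi$. Write $\mathbf A\bx=\bu+\bv$, where
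$$u_a=\sum_{\nu\in\Omega_a}\xi_{a\nu}\big(x_\nu-c_{\tau(a)}(x_\nu)\big),\qquad
v_a=\sum_{\nu\in\Omega_a}\xi_{a\nu}\,c_{\tau(a)}(x_\nu).$$

\emph{Step 2: the vector $\bu$.} We have $\bu=\mathbf V_{\bx}\bm\xi$ for a matrix $\mathbf V_{\bx}$ whose rows have disjoint supports. The spectral norm of such a matrix is its largest row norm, so $\|\mathbf V_{\bx}\|\le1$. Every position is read exactly $s$ times, so $\sum_a\|\bx_{\Omega_a}\|_2^2=s$. Moreover, (a) gives
$$\sum_a\|c_{\tau(a)}(\bx)_{\Omega_a}\|_2^2\le\sum_{l=0}^K(2p\,4^l+10\Lambda)\le C\Gamma^2 .$$
Hence
\begin{equation}\label{frob}
\sqrt s-C\Gamma\le\|\mathbf V_{\bx}\|_F\le\sqrt s .
\end{equation}

Next we cover $\mathscr V=\{\mathbf V_{\bx}:\bx\in\mathscr X\}$. For $l\le K$, define $\mathbf V_{\bx,l}$ like $\mathbf V_{\bx}$ with $\min\{\tau(a),l\}$ in place of $\tau(a)$. The two matrices differ only in rows with $\tau(a)>l$. These rows are not overloaded at level $l$, and $|c_l-c_{\tau(a)}|\le|c_l|$. So $\|\mathbf V_{\bx}-\mathbf V_{\bx,l}\|\le\sqrt{\theta_l}$.

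The matrix $\mathbf V_{\bx,l}$ is determined by the values of $\tau$ on the at most $4^l$ rows with $\tau(a)<l$, and by the at most $4^l$ entries of $\bx$ with modulus above $2^{-l}$. It is a $1$-Lipschitz function of the vector of these entries, and $\theta_l\ge1/N$. Counting supports and taking a Euclidean net, we find
$$\log\mathscr N(\mathscr V,\|\cdot\|,4\sqrt{\theta_l})\le C4^l\Lambda .$$
We also have $\log|\mathscr V|\le CD$, $\theta_0\ge1$ and $4^{K+1}>D/\Lambda$. So the entropy integral of $\mathscr V$ satisfies
$$\gamma\le C\sqrt{\theta_KD}+C\sum_{l=1}^K\sqrt{\theta_{l-1}4^l\Lambda}\le C\Gamma .$$
By Fact \ref{chaos} and \eqref{frob}, with probability at least $1-2e^{-\beta}$,
\begin{equation}\label{u1}
\big|\|\bu\|_2^2-s\big|\le C\tilde\Gamma(\tilde\Gamma+\sqrt s)\qquad\text{for all }\bx\in\mathscr X .
\end{equation}
If we keep only a set $I$ of $t$ rows, the bound on $\gamma$ persists and the Frobenius norms are at most $\sqrt t$. Apply Fact \ref{chaos} with $\beta+t\Lambda$ in place of $\beta$ and take a union bound over $I$. By \eqref{tprop}, with probability at least $1-2e^{-\beta}$,
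\begin{equation}\label{u2}
\|\bu_I\|_2^2\le C(\tilde\Gamma^2+r)\qquad\text{for all }\bx\in\mathscr X,\ |I|=t .
\end{equation}

\emph{Step 3: the vector $\bv$.} By (b) and Fact \ref{comp}, the following holds with probability at least $1-2e^{-\beta}$, for a number $h=C\tilde\Gamma$. For all $\bx\in\mathscr X$,
$$\langle\by,\bv\rangle\le h\qquad\text{whenever }\|\by\|_2\le1,\ \|\by\|_\infty\le t^{-1/2}.$$
Let $I$ index the $t$ largest coordinates of $\bv$ in modulus. The choice $\by=t^{-1/2}{\rm sign}(\bv_I)$ gives $\|\bv_{I^c}\|_\infty\le ht^{-1/2}$. If $\|\bv_{I^c}\|_2>h$, then $\by=\bv_{I^c}/\|\bv_{I^c}\|_2$ is admissible and gives a contradiction. Thus
\begin{equation}\label{v1}
\|\bv_{I^c}\|_2\le C\tilde\Gamma .
\end{equation}

\emph{Step 4: the $t$ remaining rows.} We claim that, with probability at least $1-2e^{-\beta}$,
\begin{equation}\label{z1}
\|(\mathbf A\bx)_I\|_2^2\le C(\tilde\Gamma^2+\kappa r)\qquad\text{for all }\bx\in\mathscr S_{2r},\ |I|=t .
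\end{equation}
By \eqref{top} it is enough to bound $\max_{\by\in\mathscr Y}\|\mathbf A^T\by\|_{\mathscr S}$. Use (c), Fact \ref{comp} with $\beta+2t\Lambda$ in place of $\beta$, and a union bound over $\mathscr Y$. This proves the claim with $\kappa=\Lambda^2$.

Now let the ensemble be bounded. If $\Delta\ge\Lambda^2$ or $r\le\Lambda^2$, then $r\Lambda^2\le\Gamma^2$ and nothing more is needed. Otherwise $\Delta\le r$. Symmetrization, the contraction principle and (d) then give
$$\E\|\mathbf A^T\by\|_{\mathscr S}\le2L\,\omega_\sigma(\Omega,\mathscr W_{\by})\le C(\Gamma+\sqrt r).$$
The function $\bm\xi\mapsto\|\mathbf A^T\by\|_{\mathscr S}$ is convex and $1$-Lipschitz. Fact \ref{cdist} with $\lambda^2=4(\beta+2t\Lambda)$ and a union bound prove the claim with $\kappa=1$.

\emph{Step 5: conclusion.} With probability at least $1-8e^{-\beta}=1-\eta$, the estimates \eqref{u1}--\eqref{z1} all hold. For $\bx\in\mathscr X$ take the set $I$ of Step 3. Then
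$$\|\mathbf A\bx\|_2^2=\|(\mathbf A\bx)_I\|_2^2+\|\bu\|_2^2-\|\bu_I\|_2^2+2\langle\bu_{I^c},\bv_{I^c}\rangle+\|\bv_{I^c}\|_2^2 .$$
By \eqref{u1}, $\|\bu\|_2\le\sqrt s+C\tilde\Gamma$. It follows that $|\|\mathbf A\bx\|_2^2-s|\le C(\tilde\Gamma\sqrt s+\tilde\Gamma^2+\kappa r)$. Lemma \ref{net} now gives
$$\delta_r\le C\Big(\frac{\tilde\Gamma}{\sqrt s}+\frac{\tilde\Gamma^2}{s}+\frac{\kappa r}{s}\Big),
\qquad\text{where}\qquad
\frac{\tilde\Gamma}{\sqrt s}\le2\sqrt{\frac Dm}+\frac{\Lambda^2+\sqrt\beta}{\sqrt s}.$$
Under \eqref{cond} with a large enough constant, this is at most $\delta$.
\end{proof}

\section{Lower Bounds}

The next theorem applies to every linear map, random or not. Its first part is a block version of the trace argument for sparse vectors in \cite[Theorem 6.8]{FR2013}. The second part is related to the column sparsity bounds of Nelson and Nguyen \cite{NN2013}.

\begin{theorem}\label{lower}
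Let $r\ge2$, $0<\delta\le1/2$ and $m\le N/18$. Suppose that a linear map $\Phi:\R^{n_1\times n_2\times n_3}\to\R^m$ satisfies $\delta_r\le\delta$, and that its matrix has $\bar sN$ nonzero entries. Then
$$m\ge\frac{rn_2n_3}{16\,\delta^2}\qquad\text{and}\qquad\bar s\ge\frac{r}{16\,\delta}.$$
\end{theorem}

\begin{proof}
Let $\mathbf M=\Phi^*\Phi$. A tensor with one nonzero entry has tubal rank one, so ${\rm tr}\,\mathbf M\ge N/2$.

Divide $\mathbf M$ into blocks $\mathbf M_{ii'}$ of order $n_2n_3$, indexed by horizontal slices. A tensor supported on a set $S$ of $r$ horizontal slices has tubal rank at most $r$. The corresponding principal submatrix of $\mathbf M-\mathbf I$ has order $D$ and norm at most $\delta$. Hence $\sum_{i\ne i'\in S}\|\mathbf M_{ii'}\|_F^2\le D\delta^2$. Averaging over $S$ and adding the diagonal blocks gives
$$\|\mathbf M\|_F^2\le\frac94N+\frac{n_1^2D\delta^2}{r(r-1)}\le\frac94N+\frac{2N^2\delta^2}{D}.$$
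Since ${\rm rank}\,\mathbf M\le m$, we have $N^2/4\le({\rm tr}\,\mathbf M)^2\le m\|\mathbf M\|_F^2$. With $m\le N/18$ this proves the first bound.

Let $k=\lfloor r/2\rfloor\ge r/3$. A tensor with at most $2k$ nonzero entries has tubal rank at most $r$. So $|\langle\bz,(\mathbf M-\mathbf I)\bz'\rangle|\le\delta\|\bz\|_2\|\bz'\|_2$ whenever $\bz$ and $\bz'$ have at most $k$ nonzero entries each. Let $\bm\varphi\ne0$ be a row of $\Phi$ with $b$ nonzero entries. Split it into groups of $k$ entries in order of decreasing modulus. The norms of the groups add up to at most $\|\bm\varphi\|_2+\|\bm\varphi\|_1/\sqrt k$. Therefore
$$\|\bm\varphi\|_2^4\le\|\Phi\bm\varphi\|_2^2\le\|\bm\varphi\|_2^2+\delta\Big(\|\bm\varphi\|_2+\frac{\|\bm\varphi\|_1}{\sqrt k}\Big)^2\le\Big(2+\frac{2\delta b}{k}\Big)\|\bm\varphi\|_2^2 .$$
Divide by $\|\bm\varphi\|_2^2$ and sum over the rows. We obtain $N/2\le2m+2\delta\bar sN/k$, and so $\bar s\ge7k/(36\delta)\ge r/(16\delta)$.
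\end{proof}

Suppose that $\delta\le1/2$ and $\Lambda^4/\delta\le r\le c\,\delta^2n_1$, where $c$ is a small absolute constant. Then Theorem \ref{main}, applied to random signs, attains both bounds of Theorem \ref{lower} at once, up to absolute constants.

\section{Convergence Analysis}

Any guarantee whose only assumption on $\Phi$ is the TRIP now applies to sparse maps, including \cite[Theorem 4]{Xu2020} for low-rank approximation pursuit. As an example we treat iterative hard thresholding, by the standard argument (see \cite{FR2013,RSS2017}). Given $\mathbf b=\Phi(\ten{Y})+\bm\epsilon$, set $\ten{X}_0=0$ and let $\ten{X}_{k+1}$ be the rank-$r$ truncated t-SVD of
$$\ten{Z}_k=\ten{X}_k+\Phi^*(\mathbf b-\Phi(\ten{X}_k)).$$

\begin{cor}\label{rec}
Let $\Phi$ be the random sign ensemble on a mask drawn by Algorithm \ref{alg}, with $Crn_2n_3\le m\le N$ and $C(r+\Lambda^4)\le s\le m$. With probability at least $1-2/N$, for all $\ten{Y}$ of tubal rank at most $r$, all $\bm\epsilon$ and all $k$,
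$$\|\ten{X}_k-\ten{Y}\|_F\le2^{-k}\|\ten{Y}\|_F+5\|\bm\epsilon\|_2 .$$
Each iteration needs one truncated t-SVD and $O(sN)$ further operations.
\end{cor}

\begin{proof}
Theorem \ref{main} at rank $3r$ with $\eta=1/N$ gives $\delta_{3r}\le1/4$. Put $\ten{E}_k=\ten{X}_k-\ten{Y}$. Expanding $\|\ten{X}_{k+1}-\ten{Z}_k\|_F^2\le\|\ten{Y}-\ten{Z}_k\|_F^2$ yields
$$\|\ten{E}_{k+1}\|_F^2\le2\langle\ten{E}_{k+1},(\mathbf I-\Phi^*\Phi)\ten{E}_k\rangle+2\langle\Phi(\ten{E}_{k+1}),\bm\epsilon\rangle .$$
Every tensor in the span of $\ten{E}_k$ and $\ten{E}_{k+1}$ has tubal rank at most $3r$. Hence $\|\ten{E}_{k+1}\|_F\le\frac12\|\ten{E}_k\|_F+\sqrt5\,\|\bm\epsilon\|_2$, and the claim follows by induction.
\end{proof}

\section{Conclusion}

The TRIP holds with the optimal order $\delta^{-2}rn_2n_3$ of measurements for maps with only $O(r/\delta+\delta^{-2}\log^4N)$ nonzero coefficients per column. For $r\ge2$, no linear map with $m\le N/18$ can lower the order of the number of measurements or of the term $r/\delta$. We have not determined whether a special design can remove the second term in the sparsity when $r<\delta^{-1}\log^4N$.

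\end{document}
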